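# Online Set Cover with Rated Subsets: Tight Bounds for Independent Requests

Claude

*Autonomous unpublished manuscript*

**Keywords:** Online Set Cover, Rating, Lower Bounds, Stochastic Input, Competitive Analysis.

**Abstract:** In the *Online Set Cover With Rated Subsets* problem (OSC-RS), every request is a group of elements. A subset cost is paid once for each purchase, and a rating cost is paid for each use. Markarian (2022) introduced the problem with an $O(\log d\log n)$-competitive algorithm, for $n$ elements that each lie in at most $d$ subsets. We determine how far this ratio can be improved when the requests are drawn independently from known distributions. For single-element requests, such knowledge is known to replace a product of logarithms by a sum. For groups, we show that it improves the bound by only a factor of order $(\log\log d)^2$. More precisely, for large $n$ and $(\log\log n)^2\le\log d\le n^{\varepsilon}$, where $\varepsilon>0$ is an absolute constant, the best ratio of expected online cost to expected offline cost is $\Theta(\log d\log n/(\log\log d)^2)$. If each subset cost is at most $B\ge1$ times the corresponding rating cost, the best ratio is of the order of the smaller of this quantity and $B$. The lower bound is unconditional and applies to randomized algorithms, identically distributed requests, unit subset costs and equal positive rating costs. Running time is unrestricted in both the lower and the upper bound.

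## 1 INTRODUCTION

A company that hires rated service providers usually knows something about its demand. It cannot tell which order will come next, but its records show how often each order occurs. It is natural to hope that this knowledge leads to much better guarantees than worst-case analysis allows.

For the *Online Set Cover* problem (OSC), in which every order is a single element, the hope is justified. With $m$ subsets and $n$ elements, the worst-case ratio $O(\log m\log n)$ of (Alon et al., 2009) drops to $O(\log m+\log n)$ when elements are drawn independently from a known distribution (Grandoni et al., 2013). A similar improvement holds for non-metric facility location (Gupta et al., 2024).

Markarian (2022) extended OSC in two ways: an order may ask for several elements together, and every use of a provider incurs a cost that reflects its rating. In this paper, we show that knowing the demand distribution is worth very little in this model, and we measure its worth up to a constant factor. We also determine how large the rating costs must be before they make the problem easier.

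## 2 OSC-RS WITH INDEPENDENT REQUESTS

An instance has a universe of $n\ge2$ elements and a collection of $m$ subsets. Every element lies in at least one and at most $d$ subsets. A subset $S$ has a subset cost $c_S$ and a rating cost $\rho_S$.

In step $t=1,\dots,T$, a request $R_t$ of at most $k$ elements is revealed. The algorithm may purchase subsets, and must then assign to $R_t$ purchased subsets whose union contains $R_t$. It pays $c_S$ once if it purchases $S$, and $\rho_S$ in every step in which it assigns $S$.

We assume that $R_1,\dots,R_T$ are independent. The algorithm knows their distributions, the number $T$, the set system and all costs. It is *$\alpha$-competitive* if
$$\mathbb E[\mathrm{Alg}]\le\alpha\cdot\mathbb E[\mathrm{Opt}],$$
where Opt is the optimal offline cost of the realized sequence. A lower bound in this model also holds against an oblivious adversary. We write $\log$ for the binary logarithm and $[h]$ for $\{1,\dots,h\}$.

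### 2.1 Our Contribution

Our main contribution is a family of instances with $T$ independent and identically distributed (i.i.d.) requests on which every online algorithm has ratio at least $T/144$ (Theorem 1). Solving each request optimally on its own always gives ratio $T$. On these instances, therefore, neither planning ahead nor reusing earlier purchases gains more than a constant factor. For $d=n$, the number $T$ can be of order $(\log n/\log\log n)^2$.

We then give an algorithm, not required to run in polynomial time, which shows that the lower bound has the right order (Theorems 2 and 3).

### 2.2 Relationships with Other Problems

For $k=1$, OSC-RS reduces to non-metric facility location (Markarian, 2022). Independent requests then admit ratio $O(\log(mT))$ by (Gupta et al., 2024). Our lower bound shows that no $O(\log(mnT))$ guarantee is possible for general $k$.

The closest earlier lower bounds are the following.

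– For single elements drawn i.i.d. from a known distribution, Grandoni et al. (2013) prove a bound of $\Omega(\log m/\log\log m)$. When $m$ and $n$ are polynomially related, our bound is the square of theirs.

– For adversarial OSC, Levin (2026) proves an unconditional bound of $\Omega(\log m\log n/(\log\log m+\log\log n))$ against randomized algorithms. This follows a conditional bound of Korman (2005) and an unconditional one of Doron-Arad and Naor (2026). Levin's arrivals follow random paths in trees and are strongly dependent. For polynomially related $m$ and $n$, his bound exceeds ours by a factor $\log\log n$. By Theorem 2, independent requests cannot reach it.

– For $T$ batches of size $k$ in random order, Gupta et al. (2021, Theorem 5.4) prove a bound of $\Omega(\log T\log k)$ for polynomial-time algorithms, unless $NP\subseteq BPP$. Our bound needs no complexity assumption, holds for a known distribution, and is linear in the number of batches. Their expression is larger than ours when $T$, $k$ and $d$ are all polynomially related to $n$. For polylogarithmically many batches it is only $O(\log n\log\log n)$.

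Batched arrivals have also been studied for adversarial set cover (Martínez Mori and Samaranayake, 2018) and for random-order metric facility location (Grandoni et al., 2026).

### 2.3 Competitive Ratio

Consider the instances with at most $n$ elements, each in at most $d$ subsets, and with $c_S\le B\rho_S$ for all $S$. Here $B\ge1$, and $B=\infty$ means that the costs are unrestricted. For large $n$ and $(\log\log n)^2\le\log d\le n^\varepsilon$, we prove that the optimal ratio for independent requests is
$$\Theta\left(\min\left\{B,\ \frac{\log d\,\log n}{(\log\log d)^2}\right\}\right).$$

### 2.4 Techniques

Each request of the lower bound imposes a random equation on a labeling of many positions. One labeling usually satisfies all $T$ equations, but the labels purchased before an equation is revealed rarely help with it. The online algorithm must then purchase either new labels or many auxiliary subsets. The offline solution needs $h$ times fewer auxiliary subsets per request, and shares each among about $r$ requests. This gives a ratio of order $rh$.

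Several ingredients are borrowed. Lemma 1 uses the Hadamard code and the two-server information retrieval scheme of Chor et al. (1998). Lemma 2 is an unbalanced form of the partition systems of Lund and Yannakakis (1994) and Feige (1998). Sharing one subset among several parts of the input appears in (Alon et al., 2009; Korman, 2005; Levin, 2026). What is new is a combination in which the factors $r$ and $h$ multiply although the requests are independent.

Our algorithm uses random thresholds, as in (Alon et al., 2006; Markarian, 2022). It also uses the conditional distribution of the offline optimum, as does the posterior matching of Kesselheim et al. (2026). We condition on the current request only, and bound how often independent requests can make a subset much more likely.

## 3 CONSTRUCTION OF THE OSC-RS INSTANCE

Fix integers $r\ge2$ and $h\ge1$, and put $L=rh$. Let $q$ be the smallest power of two with $q\ge4L^2$, and let $F$ be the field with $q$ elements. It has characteristic two.

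### 3.1 Tests

We use a set $V=\mathbb F_2^D$ of *positions* and a set $F^\ell$ of *labels*. A *test* specifies a nonzero vector $z\in V$ and a function $f:F^\ell\to F$. A labeling $w:V\to F^\ell$ *passes the test with value $b$* if
$$f(w_u)=f(w_{u+z})+b\qquad\text{for all }u\in V.$$
A sequence of tests is *solvable* if, for every way of prescribing a value to each of them, one labeling passes them all with these values.

**Lemma 1.** *There are $D$, $\ell$ and a finite family $\mathcal T$ of tests such that:*

*(a) every single test is solvable;*

*(b) a sequence of at most $L$ independent uniform tests is solvable with probability at least $1-1/L$;*

*(c) $D+\log|\mathcal T|=O(h\log r)$ and $\ell\log q=O(r\log r+\sqrt r\log h)$.*

*Proof.* We first build a base code. It consists of nonzero vectors $z_1,\dots,z_N\in\mathbb F_2^\mu$, linear maps $f_1,\dots,f_N:F^\ell\to F$, and, for every $\beta\in F^N$, a map $W^\beta:\mathbb F_2^\mu\to F^\ell$ such that
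$$f_i(W^\beta(u))+f_i(W^\beta(u+z_i))=\beta_i\qquad\text{for all }i,u.\tag{1}$$

If $r\ge h$, take $N=\ell=r$ and $\mu=1$. Let $z_i=1$, let $f_i$ be the $i$-th coordinate, and put $W^\beta(0)=0$ and $W^\beta(1)=\beta$.

If $r<h$, put $s=\lceil\sqrt r\rceil$, $N=s^3$, $\mu=3s$ and $\ell=3s+1$. Split the $3s$ coordinates into three blocks of size $s$. Identify an index $i$ with a triple $(i_1,i_2,i_3)$ of coordinates, one from each block. With $\mathbf e_j$ denoting a unit vector, define
$$P(u)=\sum_i\beta_i\,u_{i_1}u_{i_2}u_{i_3},\qquad W^\beta(u)=\big(P(u),P(u+\mathbf e_1),\dots,P(u+\mathbf e_{3s})\big).$$
Let $z_i=\mathbf e_{i_1}+\mathbf e_{i_2}+\mathbf e_{i_3}$. Let $f_i$ add the first entry and the entries belonging to $i_1,i_2,i_3$. The left side of (1) is then the sum of $P$ over the eight points obtained from $u$ by varying these three coordinates. Every monomial other than the $i$-th misses one of the three coordinates, so its contributions cancel in pairs. The $i$-th contributes $\beta_i$ once. This proves (1).

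In both cases, let $g=2\lceil L/N\rceil+2\lceil\log L\rceil$ and $V=(\mathbb F_2^\mu)^g$. There is one test for each pair $(i,J)$ with $i\in[N]$ and $J\in\mathbb F_2^g\setminus\{0\}$. It has $f=f_i$ and $z=(J_1z_i,\dots,J_gz_i)$. For $\beta^1,\dots,\beta^g\in F^N$, consider the labeling
$$w_{(u^1,\dots,u^g)}=\sum_{j=1}^gW^{\beta^j}(u^j).$$
By (1), it passes test $(i,J)$ with value $\sum_jJ_j\beta_i^j$. Hence a sequence is solvable whenever, for each $i$, the vectors $J$ that occur with $i$ are linearly independent. This gives (a).

If a random test shares its index $i$ with $M$ earlier tests, its vector lies in the span of theirs with probability at most $2^{M-g}$. Moreover, $\mathbb E[2^M]\le(1+1/N)^L\le\exp(L/N)$. A dependence therefore occurs with probability at most $L\exp(L/N)2^{-g}\le1/L$. This gives (b).

If $r\ge h$, then $D=g=O(h+\log r)$ and $\ell\log q=O(r\log r)$. If $r<h$, then $D=3sg=O(L/s^2+s\log L)=O(h)$ and $\ell\log q=O(\sqrt r\log h)$. Since $|\mathcal T|\le N2^g$, part (c) follows. □

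### 3.2 Colorings

**Lemma 2.** *There is a family $\Phi$ of at most $3q(4r)^h$ maps $F\to\{0,1,2\}$ with the following property. Suppose that $A_0,A_1,A_2\subseteq F$ satisfy*
$$|A_0|\le h,\qquad|A_1|+|A_2|\le L,\qquad A_1\cap A_2=\emptyset.$$
*Then some $\varphi\in\Phi$ has $\varphi(v)\ne j$ for all $j\in\{0,1,2\}$ and all $v\in A_j$.*

*Proof.* Color the members of $F$ independently. Use each of the colors 1 and 2 with probability $1/(2r)$, and color 0 otherwise.

Since $A_1$ and $A_2$ are disjoint, at least one of the colors 1 and 2 is allowed for each member of $A_0$. For each other member of $A_1\cup A_2$, only one color is forbidden, and it is 1 or 2. The coloring thus works for a given triple with probability at least
$$(2r)^{-h}\Big(1-\frac1{2r}\Big)^{rh}\ge(4r)^{-h}.$$
With $3q(4r)^h$ independent colorings, the probability that none works is at most $\exp(-3q)$. There are at most $8^q<\exp(3q)$ triples, so some choice works for all of them. □

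### 3.3 The Instance

Put $p=|V|/2$. For each nonzero $z\in V$, fix a set $H_z$ of $p$ positions that contains one member of every pair $\{u,u+z\}$.

**The Requests.**

- A *type* $\tau$ consists of a test $(z,f)\in\mathcal T$, a value $b\in F$, a *row* $\kappa\in[h]$ and a *column* $j\in[r^2]$.
- The request of type $\tau$ consists of the elements $(\tau,\eta,u,\varphi)$ with $\eta\in[h]$, $u\in H_z$ and $\varphi\in\Phi$. The universe is the union of these requests.
- In each of $T\le L$ steps, a type is drawn independently and uniformly.

**The Subsets.** For every position $u\in V$ and label $a\in F^\ell$ there are:

- a *global* subset $G(\eta,u,a)$ for each $\eta\in[h]$;
- a *local* subset $Z(u,a,\kappa,\Gamma)$ for each row $\kappa$ and each set $\Gamma$ of $r$ columns.

A local subset is *active* for a type if the type has row $\kappa$ and a column in $\Gamma$.

**The Incidences.** Let $\tau$ have test $(z,f)$ and value $b$. The element $(\tau,\eta,u,\varphi)$ lies in exactly the following subsets:

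- $G(\eta,u,a)$, if $\varphi(f(a))=1$;
- $G(\eta,u+z,a)$, if $\varphi(f(a)+b)=2$;
- $Z(u,a,\kappa,\Gamma)$, if it is active for $\tau$ and $\varphi(f(a))=0$.

**The Costs.** Every subset cost is 1 and every rating cost is $1/T$.

The universe has $n_0=|\mathcal T|\,q\,hr^2\cdot hp\,|\Phi|$ elements. Each lies in at most $d_0=q^\ell(2+r^{2r})$ subsets. By Lemmas 1 and 2, there is an absolute constant $C\ge1$ with
$$\log(Ln_0)\le C\,h\log r,\qquad\log d_0\le C\,(r\log r+\sqrt r\log h).\tag{2}$$

## 4 LOWER BOUND

**Offline Cost.** We begin with the cover that a labeling provides.

**Observation 1.** *Let $w$ pass the test of type $\tau$ with the value of $\tau$. Take all subsets $G(\eta,u,w_u)$ and, for each $u\in H_z$, one active local subset with position $u$ and label $w_u$. These at most $3hp$ subsets cover the request of type $\tau$.*

*Proof.* Consider an element $(\tau,\eta,u,\varphi)$, and let $v=f(w_u)=f(w_{u+z})+b$. According to whether $\varphi(v)$ is 1, 2 or 0, the element lies in $G(\eta,u,w_u)$, in $G(\eta,u+z,w_{u+z})$, or in the local subset. The number of subsets is $2hp+p$. □

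By Lemma 1(a), it follows that every request can be covered.

**Lemma 3.** $\mathbb E[\mathrm{Opt}]\le12hp$.

*Proof.* Suppose that the $T$ tests form a solvable sequence, and let $w$ pass them with the requested values. Purchase the $2hp$ subsets $G(\eta,u,w_u)$. In each row, cover the requested columns by as few sets $\Gamma$ of size $r$ as possible. This uses at most $T/r+h\le2h$ pairs $(\kappa,\Gamma)$ in total. For each pair, purchase $Z(u,w_u,\kappa,\Gamma)$ for all $u\in V$. The total subset cost is at most $6hp$, and Observation 1 applies to every request.

Otherwise, apply Observation 1 to each request separately, at total subset cost at most $3hpT$. This case has probability at most $1/L\le1/T$.

In both cases the total rating cost is at most $T\cdot3hp/T$. The three contributions add up to at most $6hp+3hp+3hp$. □

**Online Cost.** Consider one step, with test $(z,f)$ and value $b$. Call each of the $hp$ pairs $(\eta,u)\in[h]\times H_z$ a *cell*. The global subsets *of the cell* are those of the form $G(\eta,u,\cdot)$ or $G(\eta,u+z,\cdot)$. Different cells have no global subset in common.

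Call a subset *old* if it was purchased before the current request was revealed. For a cell, let
$$A_1=\{f(a):G(\eta,u,a)\text{ is old}\},\qquad A_2=\{f(a)+b:G(\eta,u+z,a)\text{ is old}\}.$$
The cell is *fresh* if:

1. it has at most $L$ old global subsets;
2. $A_1\cap A_2=\emptyset$;
3. at most $h/2$ old local subsets with position $u$ are active.

**Lemma 4.** *The number of purchases in a step is at least half the number of fresh cells.*

*Proof.* Fix $u\in H_z$. There are $h$ cells with this position. If the algorithm purchases at least $h/2$ local subsets with position $u$, we charge the fresh ones among these cells to those purchases.

Otherwise, consider a fresh cell $(\eta,u)$. When the request is served, the algorithm owns at most $h$ active local subsets with position $u$. Let $A_0$ be the set of values $f(a)$ of their labels. Lemma 2 applies to $A_0,A_1,A_2$ and gives a coloring $\varphi$. The requested element $(\tau,\eta,u,\varphi)$ lies in no owned local subset and in no old global subset. Hence the algorithm purchases a global subset of the cell, and we charge the cell to it.

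No purchase is used for two different positions of $H_z$, so the charges add up. □

**Lemma 5.** *Condition on any history in which at most $Lhp/8$ subsets have been purchased. The expected number of fresh cells in the next step is at least $hp/2$.*

*Proof.* The next type is independent of the history. We also fix its test. The value, row and column remain uniform.

At most $hp/8$ cells violate condition 1.

Consider a cell that satisfies condition 1. It violates condition 2 only if $b=f(a)+f(a')$ for some old $G(\eta,u,a)$ and $G(\eta,u+z,a')$. There are at most $L^2/4$ such pairs, so the probability is at most $L^2/(4q)\le1/16$.

A given local subset is active with probability $r/(hr^2)=1/L$. The expected number of old active local subsets is therefore at most $hp/8$. Thus, in expectation, at most $p/4$ positions have more than $h/2$ of them, and at most $hp/4$ cells violate condition 3.

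The claim follows from $1/8+1/16+1/4<1/2$. □

Let $K$ be the total number of purchases, and let $\pi=\Pr[K>Thp/8]$. Before each step, the hypothesis of Lemma 5 holds with probability at least $1-\pi$. Lemmas 4 and 5 give
$$\mathbb E[K]\ge(1-\pi)\,Thp/4.$$
We also have $2\,\mathbb E[K]\ge\pi\,Thp/4$. Adding the two inequalities gives $\mathbb E[K]\ge Thp/12$. With Lemma 3, this proves our lower bound.

**Theorem 1.** *Let $r\ge2$, $h\ge1$ and $1\le T\le rh$ be integers. There is an OSC-RS instance whose size satisfies (2), with unit subset costs, rating costs $1/T$, and $T$ i.i.d. requests from a known distribution, on which every randomized online algorithm has*
$$\mathbb E[\mathrm{Alg}]\ge\frac T{144}\,\mathbb E[\mathrm{Opt}].$$

The proof counts only the purchases of the online algorithm. It is therefore valid for any rating costs in $[0,1/T]$, including batched set cover without ratings. It also does not depend on elements being requested twice.

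**Corollary 1.** *Replace every element of the instance by $T$ copies, which lie in the same subsets. For every randomized online algorithm, there are $T$ pairwise disjoint requests of equal size on which, in uniformly random order, its expected cost is at least $T/144$ times the optimum.*

*Proof.* Draw a uniform permutation $\psi$ of $[T]$, and present copy $\psi(t)$ of $R_t$ in step $t$. An algorithm for the original instance can simulate this input, so Theorem 1 applies. Given the unordered collection of presented requests, their order is uniform. Averaging over the collections gives the claim. □

## 5 ONLINE ALGORITHM

We now consider an arbitrary instance with independent requests. Fix an optimal offline solution for every possible request sequence, and define
$$x_S=\Pr[\text{the optimum purchases }S],\qquad y_{t,S}=\Pr[\text{the optimum assigns }S\text{ in step }t\mid R_t].$$
The quantity $y_{t,S}$ is a function of $R_t$ alone.

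Fix a parameter $\gamma\ge8$, and put $\lambda=2\gamma\ln n$ and $\theta_S=\max\{\gamma x_S,1/(\gamma d)\}$. In step $t$, a subset $S$ is

- *anticipated* if $y_{t,S}\le\gamma x_S$;
- *surprising* if $y_{t,S}>\theta_S$.

Every other subset has $y_{t,S}\le1/(\gamma d)$. An element of $R_t$ is *common* if the values $y_{t,S}$ of the anticipated subsets containing it sum to at least $1/\gamma$. Otherwise it is *rare*.

Call an element $e$ *eligible* if $\sum_{S\ni e}x_S\ge1/(2\gamma^2)$. Every common element is eligible. For an eligible $e$, let $\sigma_e$ be the smallest number such that the family $\mathcal N_e=\{S\ni e:\rho_S\le\sigma_e\}$ has $\sum_{S\in\mathcal N_e}x_S\ge1/(2\gamma^2)$.

**Algorithm 1: OSC-RS with independent requests.**

> **Preparation.** Draw an independent exponential variable $\xi_S$ of mean 1 for each subset. Purchase every $S$ with $\xi_S\le\lambda\gamma x_S$. For each eligible $e$, choose a purchased member of $\mathcal N_e$ as its *backup*. If there is none, first purchase a member of smallest subset cost.
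>
> **Phase 1 of step $t$.** Assign every anticipated $S$ with $\xi_S\le\lambda y_{t,S}$. Then assign the backup of every common element that is still uncovered.
>
> **Phase 2 of step $t$.** While some rare element is uncovered, do the following. Keep $R_t$, and sample the other $T-1$ requests afresh from their distributions. Take the subsets that the optimum for this sequence assigns in step $t$. Purchase and assign the surprising ones.

All subsets assigned in Phase 1 were purchased during the preparation. We show below that Phase 2 ends with probability 1, so the algorithm is feasible.

## 6 COMPETITIVE ANALYSIS

Put $X=\sum_Sc_Sx_S$ and $Y_t=\sum_S\rho_Sy_{t,S}$. Then
$$\mathbb E[\mathrm{Opt}]=X+\sum_t\mathbb E[Y_t].$$

**Preparation - Analysis.** The purchases decided by the variables $\xi_S$ cost at most $\lambda\gamma X$ in expectation. They miss a given family $\mathcal N_e$ with probability at most $\exp(-\lambda/(2\gamma))=1/n$. A cheapest member of $\mathcal N_e$ costs at most $2\gamma^2X$. The expected cost of the preparation is thus at most
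$$(\lambda\gamma+2\gamma^2)X.\tag{3}$$

**Phase 1 - Analysis.** Fix $R_t$. The subsets assigned through the variables $\xi_S$ have expected rating cost at most $\lambda Y_t$. They miss a given common element $e$ with probability at most $\exp(-\lambda/\gamma)=1/n^2$.

By the minimality of $\sigma_e$, the anticipated subsets $S\ni e$ with $\rho_S<\sigma_e$ have total $y$-value at most $\gamma/(2\gamma^2)=1/(2\gamma)$. Since $e$ is common, those with $\rho_S\ge\sigma_e$ have total $y$-value at least $1/(2\gamma)$. The backup of $e$ therefore has rating cost at most $\sigma_e\le2\gamma Y_t$. The expected cost of Phase 1 in step $t$ is at most
$$(\lambda+2\gamma)Y_t.\tag{4}$$

**Phase 2 - Analysis.** Fix $R_t$ again. A sampled assignment covers $R_t$ and contains each $S$ with probability $y_{t,S}$. Its surprising subsets miss a rare element only if it covers that element with some other subset. This has probability at most $1/\gamma+d/(\gamma d)=2/\gamma$.

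Hence more than $j$ samples are needed with probability at most $k(2/\gamma)^j$. The expected number of samples is at most
$$\nu=3+\frac{\log k}{\log(\gamma/2)}.$$
Each sample is independent of the decision to draw it. The expected cost of Phase 2 in step $t$ is therefore at most
$$\nu\,Y_t+\nu\sum_{S\text{ surprising}}c_S\,y_{t,S}.\tag{5}$$
The independence of the requests allows us to bound the last sum over all steps.

**Lemma 6.** *Fix a subset $S$, and let $E_t$ be the event that $S$ is surprising in step $t$. Then*
$$\sum_t\mathbb E[y_{t,S}\mathbf 1_{E_t}]\le\Big(4+\frac{2\log d}{\log\gamma}\Big)x_S.$$

*Proof.* If $x_S=0$, both sides are zero. Otherwise, let $I$ be the event that the optimum purchases $S$. Put $M=\sum_t\mathbf 1_{E_t}$ and $a=\mathbb E[M\mid I]$. The event $E_t$ is determined by $R_t$, and only purchased subsets are assigned. Hence
$$\theta_S\Pr[E_t]\le\mathbb E[y_{t,S}\mathbf 1_{E_t}]\le\Pr[I\cap E_t].$$
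Summing over $t$ shows that the sum in the lemma is at most $ax_S$, and that $\mathbb E[M]\le ax_S/\theta_S$.

Let $s=\ln(\theta_S/x_S)$, so that $s\ge\ln\gamma\ge2$. Jensen's inequality and the independence of the events $E_t$ give
$$x_S\exp(sa)\le\mathbb E[\exp(sM)]\le\exp\big(\exp(s)\,\mathbb E[M]\big)\le\exp(a).$$
Consequently,
$$a(s-1)\le\ln(1/x_S)=s+\ln(1/\theta_S)\le2s+\ln d.$$
Since $s-1\ge s/2$, we obtain $a\le4+2\ln d/\ln\gamma$. □

Adding (3), (4) and (5), and applying Lemma 6, gives the upper bound.

**Theorem 2.** *For independent requests with known distributions and every $\gamma\ge8$, Algorithm 1 has competitive ratio*
$$O\left(\gamma^2\log n+\Big(1+\frac{\log k}{\log\gamma}\Big)\Big(1+\frac{\log d}{\log\gamma}\Big)\right).$$

**Matching the Bounds.** Let $C$ be the constant in (2) and put $\varepsilon=1/C$. Assume that $n$ is large and that $(\log\log n)^2\le\log d\le n^\varepsilon$. Write
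$$\Lambda=\frac{\log d\,\log n}{(\log\log d)^2}.$$

For the upper bound, take $\gamma=\max\{8,(\log d)^{1/4}\}$. Since $k\le n$ and $\log\log d\le\log n$, Theorem 2 gives ratio $O(\sqrt{\log d}\,\log n+\Lambda)=O(\Lambda)$.

If $c_S\le B\rho_S$ for all $S$, we can instead serve each request by a cover of minimum rating cost, purchasing its subsets when needed. The total rating cost is at most Opt, and the total subset cost is at most $B$ times as much. This gives ratio $B+1$.

For the lower bound, take
$$r=\left\lfloor\frac{\log d}{4C^2\log\log d}\right\rfloor,\qquad h=\left\lfloor\frac{\log n}{C\log\log d}\right\rfloor,\qquad T=\lfloor\min\{rh,B\}\rfloor.$$
Our assumptions give $r\ge2$ and $h\ge1$, so $rh=\Theta(\Lambda)$. By (2), we have $\log n_0\le\log n$ and
$$\log d_0\le\tfrac14\log d+\tfrac12\sqrt{\log d}\,\log\log n\le\log d.$$
Also $c_S=1\le B/T=B\rho_S$. Theorem 1 now gives a lower bound of $\Omega(\min\{B,\Lambda\})$. We have proved the following.

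**Theorem 3.** *There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $n$, all $d$ with $(\log\log n)^2\le\log d\le n^\varepsilon$, and all $B\in[1,\infty]$. Consider OSC-RS with at most $n$ elements, each in at most $d$ subsets, with $c_S\le B\rho_S$ for all $S$, and with independent requests from known distributions. The optimal competitive ratio of randomized online algorithms with unrestricted running time is*
$$\Theta\left(\min\left\{B,\ \frac{\log d\,\log n}{(\log\log d)^2}\right\}\right).$$
*The lower bound holds for i.i.d. requests, unit subset costs and equal positive rating costs.*

## 7 CONCLUDING THOUGHTS

In the range of Theorem 3, both logarithms in the ratio $O(\log d\log n)$ survive independence and complete knowledge of the demand distribution. Rating costs improve the guarantee only when they are so large that serving each request on its own is already optimal up to a constant factor.

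Two questions remain. First, Algorithm 1 uses exact offline optima, and we do not know the best ratio attainable in polynomial time. Second, our bounds need not match when $\log d<(\log\log n)^2$. That restriction comes from the label length in Lemma 1, so tests with shorter labels would extend the range of Theorem 3.
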